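# Upgrading stochastic min–max spanning tree problem under various cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upgrading min–max spanning tree (MMST) problem with independent random edge weights. The budget is spent first, and the tree is chosen after the weights are observed. Each edge has a finite list of upgrades with arbitrary costs. We assume that every weight satisfies $\Pr[W>2t]\le\Pr[W>t]^2$, as constant, uniform and exponential weights do.

For every $\varepsilon\in(0,1]$, a deterministic polynomial time algorithm spends at most $1+\varepsilon$ times the budget and comes within a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ of the optimal expected MMST weight. The same holds for the $(1-\delta)$-quantile, for any $\delta\le1/4$. For the expected $\ell_p$ norm of the tree, including its total weight, the factor is $O(\varepsilon^{-1-1/p}\log(2/\varepsilon))$.

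Unless P = NP, neither the extra budget nor the tail condition can be dropped, even under sum-type Hamming cost. In contrast, under the same tail condition, downgrading the expected MMST weight admits a constant factor approximation without extra budget.

*Keywords:* Upgrading problems; Min–max spanning tree; Stochastic networks; Approximation algorithms

## 1. Introduction

In a network upgrading problem, a limited budget is invested in a network so that the optimum of some problem on it becomes as good as possible. Most models let the investment determine the new weights exactly. When a weight is a delay or a repair time, however, an investment determines only its distribution.

Deterministic versions for spanning trees have been studied for a long time. Drangmeister et al. [1] and Krumke et al. [2] gave bicriteria approximations for reducing the weight of a minimum spanning tree. Frederickson and Solis-Oba [3] considered increasing it.

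Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. An MMST is a spanning tree whose heaviest edge is as light as possible, and it can be found in linear time [4]. Sepasian and Monabbati [5] reduced the upgrading MMST problem to a parametric minimum spanning tree problem, and solved it in polynomial time for linear and sum-type Hamming costs. They proposed the stochastic version for further research.

Ishii and Nishida [6] studied stochastic bottleneck trees, and Ibrahimpur and Swamy [7] treated more general norms. In both papers the tree is fixed before the weights are drawn. Here, as in [5], the network is modified first and its best tree is found afterwards, so it can pay to upgrade many alternative edges. Replacing weights by their means does not work: the minimum of $k$ independent unit exponential weights has mean $1/k$, and their maximum has mean about $\ln k$.

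Two design problems are closely related.

- For weights in $\{0,1\}$, the expected MMST weight is the all-terminal unreliability. It is #P-hard to compute [8], although it can be approximated [9]. Its optimization has been approached by heuristics [10], and by exact methods on series–parallel graphs [11].
- For exponential weights, the extreme quantiles of the MMST weight are governed by the minimum cut of the rates. Chakrabarty et al. [12] gave an $O(\log n)$-approximation for buying a network with a prescribed minimum cut.

We know of no published approximation guarantee for the stochastic upgrading problem on general graphs.

We prove that, under the tail condition (2) below, any fixed fraction of extra budget gives a constant factor approximation for arbitrary costs (Theorems 1 and 2). This covers the upper quantiles of the MMST weight and all expected $\ell_p$ norms, from min–sum to min–max. The constant does not depend on the graph, the distributions, the confidence level or $p$. Unless P = NP, this fails without the extra budget and also without (2) (Theorem 4). Under (2), downgrading the expected MMST weight needs no extra budget (Theorem 3).

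The rest of this section states the problem. Section 2 treats general costs, Section 3 treats downgrading, and Section 4 gives the lower bounds under sum-type Hamming cost.

Each edge $e$ has a finite set of *options*. Option $j$ costs $f_e(j)\ge0$ and gives $e$ a nonnegative random weight $W_{e,j}$. At least one option of every edge is free. A *plan* $x$ selects one option $x_e$ for each edge and costs $f(x)=\sum_e f_e(x_e)$. The weights of different edges are then drawn independently.

Let $Y(x)=(Y_1\ge\dots\ge Y_{n-1})$ be the sorted weights of a minimum spanning tree. This tree minimizes every coordinate of the sorted vector, so it minimizes every $\ell_p$ norm. In particular, $Y_1$ is the MMST weight. For a budget $B>0$ and $p\in[1,\infty]$, the problem is

$$
\min\ \mathbb E\|Y(x)\|_p\qquad\text{s.t.}\qquad f(x)\le B. \tag{1}
$$

The chance-constrained version minimizes instead the quantile

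$$Q_\delta(x)=\min\{t\ge0:\Pr[Y_1(x)>t]\le\delta\}.$$

Unless stated otherwise, every option satisfies

$$
\Pr[W>2t]\le\Pr[W>t]^2\qquad(t>0). \tag{2}
$$

This holds whenever $\Pr[W>s+t]\le\Pr[W>s]\Pr[W>t]$ for all $s,t>0$, that is, for all "new better than used" distributions. It is preserved by scaling and by adding a nonnegative constant. Thus it covers the weights of [5], with or without an added exponential or uniform delay.

We assume that $\Pr[W_{e,j}>t]$ can be evaluated, and that the medians $\theta_{e,j}=\min\{t:\Pr[W_{e,j}>t]\le1/2\}$ are given. Evaluations and real arithmetic, including logarithms and powers, have unit cost. Polynomial time refers to the size of $G$ and the total number of options.

## 2. Upgrading stochastic MMST problem under general cost functions

Define the *hazard* of an option at time $t$ by

$$H_{e,j}(t)=-\ln\Pr[W_{e,j}>t]\in[0,\infty].$$

Condition (2) says that $H(2t)\ge2H(t)$. Since $H$ is non-decreasing,

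$$
H(ct)\ge\tfrac c2H(t)\qquad(c\ge1,\ t>0). \tag{3}
$$

For a fixed plan, the hazard of an edge set is the sum of the hazards of its edges. Let $G_t$ be the spanning subgraph formed by the edges of weight at most $t$, and let $\kappa(t)$ be its number of components. Exactly $\kappa(t)-1$ coordinates of $Y$ exceed $t$. For a partition $\mathcal P$ of $V$, let $\partial\mathcal P$ be the set of edges between different parts.

The first two lemmas bound the number of heavy tree edges from below and from above.

**Lemma 1.** *Suppose that $\mathcal P$ has $N\ge2$ parts and that $\partial\mathcal P$ has hazard at most $\tau N$ at time $t$, where $\tau>0$. Then $\kappa(t)-1$ stochastically dominates $\mathrm{Bin}(\lceil N/4\rceil,e^{-4\tau})$.*

**Proof.** The hazards of the boundaries of the parts sum to at most $2\tau N$. Hence at least $N/2$ parts have boundary hazard at most $4\tau$. Call them candidates.

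To test a candidate, inspect its uninspected boundary edges one at a time, and stop at the first edge that belongs to $G_t$. The test succeeds if there is no such edge. Remove the tested part from the candidates. If the test fails, also remove the part at the other end of the edge found.

Every inspected boundary edge of a remaining candidate is absent from $G_t$. Therefore, given the past, each test succeeds with probability at least $e^{-4\tau}$, and no edge of $G_t$ leaves a successful part. A test removes at most two candidates, so we can make $\lceil N/4\rceil$ tests. Some part remains untested, and so $\kappa(t)$ exceeds the number of successes. $\square$

The next lemma uses the contraction argument of Lomonosov and Polesskii [13]; see also [9].

**Lemma 2.** *Suppose that every cut of a multigraph on $s+1$ vertices has hazard at least $\lambda>0$ at time $T>0$. For $c\ge1$, the expected number of edges heavier than $cT$ in its minimum spanning tree is at most $se^{-c\lambda/4}$.*

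**Proof.** Give edge $e$ the rate $\rho_e=(c/2)\min\{\lambda,H_{e,x_e}(T)\}$. Every cut has total rate at least $c\lambda/2$. Let the edges appear after independent exponential times with these rates. By (3), the graph present at time 1 can be coupled to be a subgraph of the edges of weight at most $cT$.

When there are $N\ge2$ components, the edges between them have total rate at least $Nc\lambda/4$. Let $\varphi(z)$ be the expected number of components at time $z$, minus one. Then $\varphi(0)=s$ and $\varphi'\le-(c\lambda/4)\varphi$. Hence $\varphi(1)\le se^{-c\lambda/4}$. $\square$

We also need a standard density argument, as used in [14].

**Lemma 3.** *Suppose that a loopless multigraph on $r+1\ge2$ vertices has capacities $u_e\in[0,U]$ with sum at least $\lambda r$, where $\lambda>0$. In polynomial time one can find a subgraph $(S,F)$ with $|S|\ge2$, in which every cut has capacity at least $\lambda$ and $u(F)\le\lambda(|S|-1)+U$.*

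**Proof.** Start with the whole graph, and maintain $|S|\ge2$ and $u(F)\ge\lambda(|S|-1)$. Delete an edge whenever this preserves the inequality.

If a cut $(S_1,S_2)$ has capacity below $\lambda$, then the edges inside its sides have total capacity greater than $\lambda(|S_1|-1)+\lambda(|S_2|-1)$. So some side $S_i$ contains capacity greater than $\lambda(|S_i|-1)$. This side has at least two vertices, and we pass to it.

After at most $m+n$ steps neither operation applies, and both conclusions hold. $\square$

We now consider a deterministic problem to which (1) will be reduced. Put $\eta=\varepsilon/5$. For $r=1,\dots,n-1$, every option has a *capacity* $a_r(e,j)\in[0,1]$, which is non-increasing in $r$. Call a plan $x^*$ *admissible* if

$$
\sum_{e\in\partial\mathcal P}a_r(e,x^*_e)\ge(1-\eta)r \tag{4}
$$

for every $r$ and every partition $\mathcal P$ into $r+1$ parts.

**Algorithm A.** Start with $G$. While the current graph has $r+1\ge2$ vertices, perform the following round.

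1. Give every option of positive capacity on a current edge the *price* $f_e(j)/a_r(e,j)$. Let $u_e(\pi)$ be the largest capacity of an option of $e$ with price at most $\pi$, or zero if there is none.
2. Find the smallest price $\pi$ with $\sum_eu_e(\pi)\ge\eta r$. If there is none, report failure.
3. Apply Lemma 3 to $u(\pi)$ with $\lambda=\eta$ and $U=1$, obtaining $(S,F)$. For each $e\in F$, buy an option of price at most $\pi$ that attains $u_e(\pi)$.
4. Contract $S$ and discard the loops.

All edges that were never bought receive a free option.

We call $(S,F)$ a *block* of *index* $r$ and *size* $s=|S|-1$. Its *slots* are the integers $r-s+1,\dots,r$. The slots of the blocks partition $\{1,\dots,n-1\}$. The blocks are edge-disjoint, and choosing a spanning tree in each block gives a spanning tree of $G$.

**Lemma 4.** *If $x^*$ is admissible, then Algorithm A does not fail, and its plan costs at most $(1+\varepsilon)f(x^*)$.*

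**Proof.** The current vertices define a partition of $V$. By (4) and $1-\eta\ge\eta$, Step 2 always finds a price.

Number the rounds in reverse order, so that their indices are $r_1<\dots<r_q=n-1$. Put $r_0=0$. Block $i$ has size $s_i=r_i-r_{i-1}$; let $\pi_i$ be its price. Its capacity is at most $\eta s_i+1\le(1+\eta)s_i$. The plan therefore costs at most $(1+\eta)\sum_i\pi_is_i$.

Write $b_i(e)=a_{r_i}(e,x_e^*)$, which is non-increasing in $i$. Let $E_i$ consist of the edges present in round $i$ whose option $x_e^*$ has positive capacity and price at least $\pi_i$. By the minimality of $\pi_i$, the other edges present have total $b_i$-capacity below $\eta r_i$. Thus (4) gives

$$\sum_{e\in E_i}b_i(e)\ge(1-2\eta)r_i .$$

For $i=1,\dots,q$ in turn, choose numbers $y_i(e)\ge0$, supported on $E_i$, such that

$$
\sum_ey_i(e)=(1-2\eta)s_i,\qquad \sum_{l\le i}y_l(e)\le b_i(e)\ \text{ whenever }y_i(e)>0 .
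$$

This is possible because the earlier numbers sum to $(1-2\eta)r_{i-1}$, so that

$$\sum_{e\in E_i}\Big(b_i(e)-\sum_{l<i}y_l(e)\Big)^+\ge(1-2\eta)(r_i-r_{i-1}).$$

Fix an edge $e$ that receives a positive number, and let $i$ be the largest index with $y_i(e)>0$. Whenever $y_l(e)>0$, we have

$$\pi_l\le f_e(x^*_e)/b_l(e)\le f_e(x_e^*)/b_i(e).$$

Consequently $\sum_l\pi_ly_l(e)\le f_e(x_e^*)$. Summing over the edges gives $(1-2\eta)\sum_i\pi_is_i\le f(x^*)$. Finally, $(1+\eta)/(1-2\eta)\le1+5\eta$ for $\eta\le1/5$. $\square$

We apply Algorithm A with positive numbers $T_1\ge\dots\ge T_{n-1}$ and $\tau_1\le\dots\le\tau_{n-1}$, and with

$$a_r(e,j)=\min\{1,H_{e,j}(T_r)/\tau_r\}.$$

Every cut of a block of index $r$ then has hazard at least $\eta\tau_r$ at time $T_r$. Call a run *successful* if it returns a plan of cost at most $(1+\varepsilon)B$. Put $K_r=\lceil\eta r/8\rceil$. Each value of $K_r$ occurs for at most $9/\eta$ indices $r$.

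**Lemma 5.** *Suppose that $f(x^*)\le B$, and that for each $r$ there is $k_r\in\{1,\dots,n-1\}$ with*

$$
\Pr[Y_{k_r}(x^*)>T_r]<\Pr\big[\mathrm{Bin}(2K_r-1,e^{-4\tau_r})\ge k_r\big]. \tag{5}
$$

*Then the run is successful.*

**Proof.** By Lemma 4, it suffices to prove (4). Take a partition into $r+1$ parts. Merge its parts along all edges with $a_r(e,x^*_e)=1$, obtaining a partition $\mathcal P'$ with $N$ parts. These edges contribute at least $r+1-N$ to (4). This is enough if $N-1\le\eta r$.

Otherwise $N\ge2$ and $N>\eta r>8(K_r-1)$, so $\lceil N/4\rceil\ge2K_r-1$. By Lemma 1 and (5), the hazard of $\partial\mathcal P'$ at time $T_r$ exceeds $\tau_rN$. No capacity in $\partial\mathcal P'$ is truncated, so these edges contribute more than $N$ in addition. The total exceeds $r$. $\square$

It remains to find suitable times $T_r$. The next lemma limits their scale.

**Lemma 6.** *Let $\theta$ be the MMST weight with respect to the medians of a plan. If $\theta=0$, then $Y_1=0$ almost surely. Otherwise*

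$$\Pr[Y_1>\theta/(4m)]\ge1/2,\qquad \Pr[Y_1>c\theta]\le n2^{-c/2}\quad(c\ge1).$$

**Proof.** By (3), a weight of median zero is almost surely zero. Let $\theta>0$. Some cut consists of edges with medians at least $\theta$. Each has hazard at most $\ln2$ at time $\theta/2$, and hence at most $(\ln2)/m$ at time $\theta/(4m)$. This gives the first inequality. Some spanning tree has all medians at most $\theta$. Applying (3) and a union bound to this tree gives the second. $\square$

One minimum spanning tree computation, using the cheapest option of median zero on each edge that has one, decides whether the upgrading optimum is zero. We henceforth assume that it is positive.

By Lemma 6, positive values of $\mathbb EY_1$ and of $Q_\delta$, for $\delta\le1/4$, lie between $\theta/(8m)$ and $O(\theta\log(n/\delta))$. We can therefore form a list $\mathcal L$ of polynomially many positive numbers $2^i\theta_{e,j}$ with the following property. It meets $[z,2z)$ whenever $z>0$ equals $Q_\delta(x)$, $5\,\mathbb EY_1(x)$ or $\mathbb EY_1(x)/24$ for some plan $x$. When no $\delta$ is specified, we take $\delta=1/4$.

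**Theorem 1.** *Assume (2), and let $0<\varepsilon\le1$ and $0<\delta\le1/4$. In deterministic time polynomial in the input size and $\log(1/\delta)$, one can find a plan $x$ with $f(x)\le(1+\varepsilon)B$ and*

$$Q_\delta(x)\le O\big(\varepsilon^{-1}\log(2/\varepsilon)\big)\min_{f(x^*)\le B}Q_\delta(x^*).$$

**Proof.** For each $t\in\mathcal L$, run Algorithm A with

$$T_r=t,\qquad \tau_r=\tfrac14\ln\frac{K_r}{2\delta}.$$

Return the plan of the smallest successful $t$.

For $k_r=1$, the right side of (5) is at least

$$1-(1-2\delta/K_r)^{K_r}\ge1-e^{-2\delta}>\delta.$$

Thus every $t$ that is at least the optimum is successful. The selected $t$ is at most twice the optimum.

Join the minimum spanning trees of the blocks into a spanning tree of $G$, and let $M\ge Y_1$ be its largest weight. Apply Lemma 2 to each block with $c=16\alpha/\eta$, where $\alpha\ge2$. No slot of a block exceeds its index, and $\tau_r$ is non-decreasing. Hence

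$$
\Pr[M>16\alpha t/\eta]\le\sum_{r=1}^{n-1}e^{-4\alpha\tau_r}
\le\frac9\eta\sum_{K\ge1}\Big(\frac{2\delta}K\Big)^\alpha\le\frac{15}\eta(2\delta)^\alpha. \tag{6}
$$

For $\alpha=1+\log_2(30/\eta)$, this is at most $\delta$. $\square$

**Theorem 2.** *Assume (2), and let $0<\varepsilon\le1$ and $1\le p\le\infty$. In deterministic polynomial time, one can find a plan $x$ with $f(x)\le(1+\varepsilon)B$ and*

$$\mathbb E\|Y(x)\|_p\le O\big(\varepsilon^{-1-1/p}\log(2/\varepsilon)\big)\min_{f(x^*)\le B}\mathbb E\|Y(x^*)\|_p .$$

*The hidden constant is absolute.*

**Proof.** Put $P=2^p$. For a vector $\mathbf t=(t_1\ge\dots\ge t_{n-1}>0)$, run Algorithm A with

$$k_r=\max\{1,\lfloor K_r/P\rfloor\},\qquad T_r=t_{k_r},\qquad\tau_r=\tfrac14\ln(2\min\{K_r,P\}).$$

These sequences have the required monotonicity. Let $x^*$ be optimal, and put $\mu_k=\mathbb EY_k(x^*)$.

*The run is successful if $t_k\ge5\mu_k$ for all $k$.* By Markov's inequality, the left side of (5) is at most $1/5$. Write $K=K_r$ and $k=k_r$. Then $k\le K$ and $e^{-4\tau_r}\ge k/(2K)$.

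An integer mean of a binomial distribution is a median [15]. Hence $2K$ trials of success probability $k/(2K)$ give at least $k$ successes with probability at least $1/2$. Deleting the last trial destroys this event only if there are exactly $k$ successes and the last trial is one of them. This has conditional probability at most $k/(2K)\le1/2$. So the right side of (5) is at least $1/4$, and Lemma 5 applies.

*Every returned plan satisfies*

$$
\mathbb E\|Y\|_p=O\big(\eta^{-1-1/p}\log(1/\eta)\big)\|\mathbf t\|_p. \tag{7}
$$

It suffices to bound the expected norm of the union of the minimum spanning trees of the blocks. We split the blocks into two groups.

Blocks with $K_r<P$ have the parameters of Theorem 1 for $t=t_1$ and $\delta=1/4$. The largest weight in their trees therefore satisfies (6), and has mean $O(t_1\eta^{-1}\log(1/\eta))$. For $p=\infty$ this proves (7). For finite $p$, these trees have at most $8P/\eta$ edges in total. Their norm is at most $(8P/\eta)^{1/p}=O(\eta^{-1/p})$ times their largest weight, as required.

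A block of size $s$ with $K_r\ge P$ has $\tau_r\ge p/6$. By Lemma 2, the expected sum of the $p$th powers of its tree weights is at most

$$sT_r^p\Big(1+\int_0^\infty pc^{p-1}e^{-c\eta p/24}\,dc\Big)\le2sT_r^p(24/\eta)^p,$$

where we used $\Gamma(p+1)\le p^p$. The quantity $sT_r^p$ is at most the sum of $T_{r'}^p$ over the slots $r'$ of the block. Each value of $k_r$ occurs at most $18P/\eta$ times. The total over this group is thus at most

$$(36P/\eta)(24/\eta)^p\|\mathbf t\|_p^p .$$

Jensen's inequality and the triangle inequality now give (7).

*Polynomially many vectors suffice.* We use a rounding familiar from minimum-norm optimization [16]. Take $t_1\in\mathcal L\cap[5\mu_1,10\mu_1)$. For $2^i\le k<2^{i+1}$, let $t_k$ be the smallest number $t_12^{-j}$, with $0\le j\le\lceil\log_2n\rceil$, that is at least $5\mu_{2^i}$. Then

$$5\mu_k\le t_k\le10\mu_{\lceil k/2\rceil}+t_1/n.$$

This vector is successful, and $\|\mathbf t\|_p\le30\|\mu\|_p\le30\,\mathbb E\|Y(x^*)\|_p$.

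For a given $t_1$, such a vector is described by a monotone sequence of length at most $\log_2n+1$ on at most $\log_2n+2$ values. There are $O(n^2)$ such sequences. Try them all for every $t_1\in\mathcal L$, and return the plan of the successful vector of smallest norm. $\square$

The theorems extend to continuous reductions, as in [5].

**Corollary 1.** *Suppose that edge $e$ can be upgraded by any amount $z\in[0,\bar z_e]$, at a non-decreasing, left-continuous cost $f_e(z)$ with $f_e(0)=0$. Suppose that the resulting weights satisfy (2) and are stochastically non-increasing in $z$, and that the largest amount affordable with a given sum can be computed. Then Theorems 1 and 2 hold, with running time also polynomial in $1/\varepsilon$.*

**Proof.** As options, take the largest amounts affordable with $i\varepsilon B/(3m)$, for $0\le i\le\lceil3m/\varepsilon\rceil$. Rounding the expenses of a feasible plan up to these values adds at most $\varepsilon B/3$ to its cost and does not increase its objective. Apply the theorems with budget $(1+\varepsilon/3)B$ and accuracy $\varepsilon/3$. $\square$

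## 3. Downgrading stochastic MMST problem under general cost functions

The downgrading problem asks for a plan of cost at most $B$ that maximizes $\mathbb EY_1$. It is remarked in [5] that deterministic downgrading can be treated like upgrading. With random weights and a strict budget the two problems differ, as Theorems 3 and 4 show.

We use two known results. A minimum weight partition into $N$ parts can be approximated within a factor 2 in polynomial time [17]. All cuts of weight at most twice a positive minimum can be listed in deterministic polynomial time [18]. Their use for budgeted cuts follows ideas in [19,20].

**Theorem 3.** *Assume (2). In deterministic polynomial time, one can find a plan of cost at most $B$ whose expected MMST weight is within an absolute constant factor of the maximum.*

**Proof.** Let $x^*$ be optimal, with value $\nu^*$; we may assume $\nu^*>0$. A *certificate for $t$* consists of a plan of cost at most $B$ and a partition into $D\ge2$ parts whose crossing edges have hazard at most $32D\ln D$ at time $t$.

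By (3), their hazard at time $t/256$ is at most $(D\ln D)/4$. Lemma 1 gives

$$\Pr[Y_1>t/256]\ge1-(1-1/D)^{D/4}>1/5.$$

So the plan has value at least $t/1280$. It suffices to find a certificate for every $t<\nu^*/12$. We then return the plan of the largest certified $t\in\mathcal L$.

Fix such a $t$. We claim that under $x^*$ some partition into $N\ge2$ parts has crossing hazard at most $\Lambda=N\ln N$ at time $t$. Suppose not, and cap the hazards at $n^2$. Every contraction of $G$ with $r+1$ vertices then has total capped hazard at least $r\ln(r+1)$. Repeated use of Lemma 3 contracts $G$ through blocks in which every cut has hazard at least $\ln(r+1)$, where $r$ is the index. By Lemma 2,

$$\nu^*\le t\Big(8+\int_8^\infty\sum_{r\ge1}(r+1)^{-c/4}\,dc\Big)\le12t,$$

a contradiction.

We try every $N$. For the correct one, put

$$\omega_e=\min\Big\{5,\ \min_j\big(f_e(j)/B+H_{e,j}(t)/\Lambda\big)\Big\}.$$

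Some partition into $N$ parts has $\omega$-weight at most 2. On an edge set of $\omega$-weight at most 1, the minimizing options cost at most $B$ and have hazard at most $\Lambda$. Edges outside the set we choose will receive free options.

Suppose that $N\ge8$. Find a partition into $N$ parts of weight at most 4. Its boundaries have total weight at most 8, so the $\lfloor N/8\rfloor$ lightest ones have total weight at most 1. Keep these parts and merge all the others. This leaves $D=\lfloor N/8\rfloor+1\ge2$ parts. Since $\Lambda\le8D\ln(8D)\le32D\ln D$, we have a certificate.

Suppose that $N\le7$. The boundary of one part is a cut with cost at most $B$ and hazard at most $\Lambda$ under $x^*$. Its $\omega$-weight is at most 2. If the minimum $\omega$-cut has weight at most 1, use that minimum cut. Otherwise list all cuts of weight at most 2. For each of them, round the option hazards up to multiples of $\Lambda/m$, and find by dynamic programming the cheapest options of total rounded hazard at most $2\Lambda$. For some listed cut the cost is at most $B$. In both cases we obtain a certificate with $D=2$, because $2\Lambda\le14\ln7<64\ln2$. $\square$

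## 4. Upgrading stochastic MMST problem under sum-type Hamming cost function

In this section each edge has two options: it is left unchanged for free, or it is upgraded at cost 1. With deterministic weights, the MMST version is solvable exactly in polynomial time [5].

A *bond* is a cut whose two sides are connected. Unless P = NP, the largest bond cannot be approximated within any constant factor in polynomial time [21]. Also, unless P = NP, there is $\varepsilon_0>0$ such that the smallest 2-edge-connected spanning subgraph cannot be approximated within $1+\varepsilon_0$ [22].

**Theorem 4.** *Fix $p\in[1,\infty]$ and suppose that $\mathrm P\ne\mathrm{NP}$. The following hold for problem (1) under unit Hamming costs.*

1. *No polynomial time algorithm respects the budget and achieves a constant factor, even if all unchanged weights are unit exponentials and all upgraded weights are zero.*
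2. *Without (2), no polynomial time algorithm spends at most $(1+\varepsilon_0)B$ and achieves the factor $2^n$, even if all weights lie in $\{0,1\}$.*

**Proof.** For the first statement, let $n\ge3$ and $B=n-2$, and let the largest bond of $G$ have $b$ edges. Upgrade a spanning tree on each of its sides. The only nonzero tree weight is then the minimum of $b$ unit exponentials. So the optimum is at most $1/b$.

Conversely, any $n-2$ or fewer upgraded edges leave at least two components. Merge adjacent components until two remain. This gives a bond with, say, $b'$ edges, none of them upgraded. The plan has value at least $\mathbb EY_1\ge1/b'$. Hence a $\rho$-approximate plan yields a bond with $b'\ge b/\rho$.

For the second statement, let $G$ be 2-edge-connected, and put $q=1/(2^{n+1}nm^2)$. An unchanged edge has weight 1. An upgraded edge has weight 1 with probability $q$, and weight 0 otherwise.

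If the upgraded edges form a 2-edge-connected spanning subgraph, then $Y\ne0$ requires two of them to have weight 1. The value is then at most $nm^2q^2=q/2^{n+1}$. Otherwise some cut contains at most one upgraded edge, and the value is at least $q$.

Run the supposed algorithm for $B=1,\dots,m$. When $B$ is the size of a smallest 2-edge-connected spanning subgraph, the output must be 2-edge-connected and has at most $(1+\varepsilon_0)B$ edges. Taking the smallest 2-edge-connected output contradicts [22]. $\square$

## 5. Conclusion

For independent weights satisfying (2), we reduced stochastic upgrading of min–max and min–sum spanning trees to a greedy sequence of contractions. It gives a constant factor approximation under arbitrary costs, using any fixed fraction of extra budget. Unless P = NP, a constant factor is impossible with a strict budget, although it is possible for downgrading the expected MMST weight.

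We have not determined the best dependence on $\varepsilon$. Theorem 4 also leaves open whether a larger constant multiple of the budget can replace condition (2).
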